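# Distributed Online Linear Quadratic Control without Strong Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed online linear quadratic (LQ) control, a network of identical linear time-invariant (LTI) systems faces quadratic costs that are revealed locally and sequentially. Existing regret bounds compare each agent with controllers that have a prescribed gain bound and stability margin. We ask what it costs to compete with every stabilizing linear controller. For a controllable single-input system with $d\ge2$ states, we prove that the minimax regret of agent $j$ is $\Theta(m\,\tau_j^{1/(2n)}T^{1-1/(2n)})$ on every connected network. Here $m$ is the number of agents, $T$ is the horizon, and $\tau_j$ is one plus the mean distance from $j$ to the agents. The integer $n$ equals $d$ if the characteristic polynomial is $(z\pm1)^d$, and $d-1$ otherwise. With at least two independent inputs and three states, the regret is linear for every controllable system whose state matrix is nonzero. A lower bound on the input weights restores sublinear regret. If the system has modes on the unit circle, the same rate then holds up to a logarithm, with $n$ the size of their largest Jordan block.

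## I. Introduction

Online learning has made it possible to study linear quadratic (LQ) control when the cost matrices change arbitrarily and are seen only after acting [1]. Performance is measured by regret, the excess cost over the best fixed controller in hindsight. Chang and Shahrampour [2] formulated this problem for a network of identical LTI systems, in which each agent sees only its own share of the cost. They proved an individual regret bound of $O(\sqrt T)$ for positive definite costs of bounded trace.

The benchmark in [2] consists of the $(\kappa,\gamma)$-strongly stable controllers, and both parameters are fixed before the costs are known. Positive definite costs, however, can be nearly singular. The best controller may then have a very large gain or a very small stability margin, and lie outside the benchmark. It is natural to ask whether the agents can compete with the best stabilizing controller itself.

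In this paper, we show that the answer depends on the structure of the system. With one input, sublinear regret is possible, and we determine its order in the horizon, the network size and the position of the agent. With several inputs it is impossible under mild conditions, unless the input weights are bounded below. Our algorithm solves one Riccati equation per round and applies deterministic state feedback. Its analysis rests on two facts. First, any sequence of steady-state covariances can be tracked at a price proportional to its total variation, however slowly the corresponding closed loops mix. Second, along an increasing sequence of weights, the total variation of the optimal covariance obeys essentially the same bound as its size.

### A. Related Work

**Online LQ Control:** Cohen et al. [1] introduce strong stability and obtain $O(\sqrt T)$ regret through a semi-definite program (SDP). Agarwal et al. treat adversarial disturbances [3] and strongly convex costs [4]. Xu [5] obtains $O(\gamma^{-1}\sqrt T)$ regret for Lipschitz convex costs and decay margin $\gamma$, and logarithmic regret under strong convexity. These bounds depend on the decay rate or the trajectory size of the benchmark. Xu also separates the choice of a reference trajectory from the feedback that corrects changes in it. Lemma 1 below makes a similar separation for second moments.

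**Benchmarks without a Margin:** Akbari et al. [6] obtain logarithmic regret against all stabilizing gains for a single system. They assume that both cost matrices are uniformly positive definite, which forces the optimal gains to be strongly stable, and that their iterates stay bounded. Golowich et al. [7] prove a linear lower bound against marginally stabilizing gains under adversarial disturbances. Our noise is Gaussian, and the difficulty comes from nearly singular costs. The continuity of the LQ value along monotone families of weights is studied by Trentelman [8].

**Distributed Online Control:** The result of [2] has been extended to unknown dynamics [9] and to adversarial disturbances [10], again with a prescribed margin. For online optimization without dynamics, nearly optimal bounds in terms of the spectral gap are given in [11], [12]. Their lower bounds hide losses at distant agents, an idea that we also use.

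## II. Problem Formulation

### A. Notation

| Symbol | Meaning |
|---|---|
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$ | Euclidean or spectral norm, Frobenius norm |
| $X\bullet Y$ | $\mathrm{Tr}(X^\top Y)$ |
| $\lVert x\rVert_P^2$ | $x^*Px$ |
| $X_+$ | Positive semi-definite part of a symmetric matrix |
| $A_K$, $\bar K$ | $A+BK$ and $\binom{I}{K}$ |
| $\int F$ | Average of $F(z)$ over the unit circle |

The letter $c$ denotes positive constants that may change from line to line. They depend only on the parameters $A,B,W,C,\mu$ introduced below, and never on the horizon or the network.

### B. Distributed Online LQ Control

We use the model of [2]. Agent $i\in\{1,\dots,m\}$ evolves as
$$x_{i,t+1}=Ax_{i,t}+Bu_{i,t}+w_{i,t},\qquad x_{i,t}\in\mathbb R^d,\quad u_{i,t}\in\mathbb R^k.$$
The pair $(A,B)$ is known and controllable. The initial states and the noise vectors are independent $\mathcal N(0,W)$, with $W\succ0$ known. After acting in round $t$, agent $i$ observes $L_{i,t}=\mathrm{diag}(Q_{i,t},R_{i,t})\succ0$, where $\mathrm{Tr}\,Q_{i,t},\mathrm{Tr}\,R_{i,t}\le C$. The costs are arbitrary but fixed in advance. We write $L_t=\sum_iL_{i,t}=\mathrm{diag}(Q_t,R_t)$.

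**Centralized Benchmark:** Let $\Phi_h^K=\bar KA_K^h$. Starting from $\mathcal N(0,W)$, the controller $u=Kx$ has expected cost
$$J_T(K)=\sum_{t=1}^TL_t\bullet\sum_{h=0}^{t-1}\Phi_h^KW\Phi_h^{K\top}.\tag{1}$$
The gain $K$ is *stabilizing* if $A_K$ has spectral radius less than one.

**Regret Definition:** Let $\widehat\Sigma_{j,t}$ be the second moment matrix of $(x_{j,t},u_{j,t})$ under an algorithm $\mathcal A$. The individual regret is
$$\mathrm{Regret}_T^j(\mathcal A)=\sum_{t=1}^TL_t\bullet\widehat\Sigma_{j,t}-\inf_{K\text{ stabilizing}}J_T(K).$$
This is the regret of [2] with the benchmark enlarged.

**Network Structure:** The agents form a connected undirected graph. As in [2], a cost observed in round $t$ can first be communicated in round $t+1$, and messages cross one link per round. Thus $L_{i,t}$ can first affect the input of agent $j$ in round $t+\tau_{ij}$, where
$$\tau_{ij}=1+\mathrm{dist}(i,j),\qquad\text{and we put}\quad\tau_j=\frac1m\sum_{i=1}^m\tau_{ij}.$$

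### C. Marginal Degree

Let $n_A$ be the size of the largest Jordan block of $A$ with an eigenvalue on the unit circle, or zero if there is none.

**Definition 1 (Marginal Degree).** We define the marginal degree $n$ in two cases.

1. *Single input.* If $k=1$ and the costs are as above, then $n=\max\{d-1,n_A\}$.
2. *Penalized inputs.* If $k$ is arbitrary and the costs must also satisfy $R_t\succeq\mu mI$ for a fixed $\mu\in(0,C/k)$, then $n=n_A$.

Intuitively, $n$ is the order of the longest chain of marginal modes that an optimal controller can leave almost undamped. When the input is nearly free, the state cost can create such a chain even if $A$ is stable.

### D. Steady-State Covariances and Tracking

A stabilizing gain has steady-state covariance $\Sigma^K=\sum_{h\ge0}\Phi_h^KW\Phi_h^{K\top}$. It satisfies the constraints of the SDP in [1], apart from the trace bound:
$$\Sigma\succeq0,\qquad\Sigma_{xx}=(A\;B)\,\Sigma\,(A\;B)^\top+W.\tag{2}$$

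We call $S=\mathrm{diag}(Q,R)\succ0$ a *weight*. Let $P=P(S)$ be the stabilizing solution of its discrete algebraic Riccati equation, and put
$$G=R+B^\top PB,\qquad K(S)=-G^{-1}B^\top PA,\qquad\Sigma(S)=\Sigma^{K(S)}.$$
We use the following standard facts [13], [14]. The optimal noiseless infinite-horizon cost from $x$ is $x^\top Px$. The map $P(S)$ is smooth, monotone and positively homogeneous, and $P\succeq Q$. Moreover,
$$J^\star(S):=\min_{K\text{ stabilizing}}S\bullet\Sigma^K=S\bullet\Sigma(S)=P\bullet W,$$
$$\|(x,u)\|_S^2=\|x\|_P^2-\|Ax+Bu\|_P^2+\|u-K(S)x\|_G^2.\tag{3}$$

By controllability, we can fix a gain $K_0$ such that $A_0=A+BK_0$ satisfies $A_0^d=0$. The next lemma takes the place of sequential strong stability. It requires neither a trace bound nor slow variation.

**Lemma 1.** *Let $\Sigma_1,\Sigma_2,\dots$ satisfy (2), and write $X_t=(\Sigma_t)_{xx}$. Define $Z_1=0$ and*
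$$Z_t=A_0Z_{t-1}A_0^\top+(X_{t-1}-X_t)_+,\qquad K_t=\big((\Sigma_t)_{ux}+K_0Z_t\big)(X_t+Z_t)^{-1}.\tag{4}$$
*Under $u_t=K_tx_t$, the second moment $\widehat\Sigma_t$ of $(x_t,u_t)$ satisfies $\widehat\Sigma_t\preceq\Sigma_t+\bar K_0Z_t\bar K_0^\top$. Furthermore,*
$$\sum_{t\le T}\|Z_t\|\le c\sum_{t<T}\|\Sigma_{t+1}-\Sigma_t\|.$$

## III. Algorithm and Theoretical Results

### A. Algorithm

Each agent computes the optimal covariance for a regularized sum of the costs that have reached it, and tracks this covariance by (4). When the target shrinks, the surplus is recorded in $Z_t$ and removed within $d$ steps. The earliest costs are discarded, because a slow benchmark controller is still far from its steady state in those rounds.

Let $\ell=1$ if $k=1$, and $\ell=\log(eT/\tau_j)$ if $k\ge2$.

> **Algorithm 1: Distributed Covariance Tracking (agent $j$)**
>
> 1. **Require:** $A,B,W,C,K_0,m,\tau_j,T$.
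> 2. **Initialize:** $H=2d\lceil\sqrt T\rceil$ and $\lambda=2Cm\tau_j\ell$.
> 3. **For** $t=1,\dots,T$:
>    - Form $S_t=\lambda I+\sum_i\sum_{s=H}^{t-\tau_{ij}}L_{i,s}$.
>    - Compute $\Sigma_t=\Sigma(S_t)$, and then $Z_t,K_t$ by (4).
>    - Apply $u_{j,t}=K_tx_{j,t}$ and observe $L_{j,t}$.
>    - Forward to the neighbors the costs learned in round $t-1$.

One matrix per link and direction in each round is enough, as in [2], if a spanning tree is set up in advance. Use a shortest-path tree rooted at an agent $o$ that minimizes $\tau_o$, a classical choice [15]. Each agent sends to each tree neighbor its latest cost (zero for rounds before $H$) plus the latest messages from its other tree neighbors. This delivers the increments of $S_t$, with distances measured in the tree. Averaging the triangle inequality gives $\mathrm{dist}(o,j)\le\tau_o+\tau_j$. Hence the mean delay of every agent $j$ is at most $\tau_o+\mathrm{dist}(o,j)\le3\tau_j$.

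### B. Theoretical Results: Regret Bounds

**Theorem 2.** *In either case of Definition 1, let $n\ge1$ and $T\ge\tau_j$. For every admissible cost sequence, Algorithm 1 satisfies*
$$\mathrm{Regret}_T^j\le c\,m\,(\ell\tau_j)^{\frac1{2n}}\,T^{1-\frac1{2n}}.$$

The lower bounds below allow randomized, nonlinear algorithms with messages of unlimited size. The threshold $T_0$ depends only on $A,B,W,C,\mu$.

**Theorem 3.** *In either case of Definition 1, let $n\ge1$ and $T\ge\max\{T_0,2\max_i\tau_{ij}\}$. For every algorithm, some admissible cost sequence gives*
$$\mathrm{Regret}_T^j\ge c^{-1}m\,\tau_j^{\frac1{2n}}\,T^{1-\frac1{2n}}.$$

For one input, the bounds match for every agent of every connected network. For several penalized inputs, they differ by the factor $\ell^{1/(2n)}$. The topology enters through mean distance rather than a spectral gap, and its influence weakens as $n$ grows.

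With several inputs, the lower bound on $R_t$ cannot be dropped.

**Theorem 4.** *Suppose that $d\ge3$, $\operatorname{rank}B\ge2$ and $A\ne0$, and that the costs are only required to be positive definite with traces at most $C$. For $T\ge T_0$ and every algorithm, some cost sequence gives $\mathrm{Regret}_T^j\ge c^{-1}mT$.*

The fixed gain $K_0$ has cost at most $cmT$, so this order is also tight. Theorem 4 holds even for $m=1$. All proofs are in the Appendix.

## IV. Examples

We illustrate the results analytically. For the integrator $A=B=W=1$, the gain $K=-\epsilon$ has steady-state cost $(Q+R\epsilon^2)/(2\epsilon-\epsilon^2)$. If the state costs stay negligible, using this gain gives regret of order $mT\epsilon$. At any time, however, $m\tau_j$ costs have not yet reached agent $j$. If they penalize the state, the agent pays an amount of order $m\tau_j/\epsilon$. The two terms balance at $m\sqrt{\tau_jT}$, in agreement with the theorems.

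| System | Order of the minimax regret |
|---|---|
| Integrator | $m\,\tau_j^{1/2}T^{1/2}$ |
| Double integrator, one input | $m\,\tau_j^{1/4}T^{3/4}$ |
| Delay line with four states, one input | $m\,\tau_j^{1/6}T^{5/6}$ |
| $A=0.2I_3$, $B=\frac4{15}I_3$ | $mT$ |

On a star $\tau_j\le3$, and on a cycle $\tau_j=\Theta(m)$. The delay line has a nilpotent state matrix, so open-loop stability does not make the problem easy. The last row is the system simulated in [2]. For that system, the restriction on the benchmark is what makes sublinear worst-case regret possible.

## V. Conclusion

We determined the minimax individual regret against all stabilizing controllers for single-input systems with positive marginal degree. For multi-input systems, we proved a linear lower bound and showed that penalizing the inputs leads to a rate governed by the Jordan structure on the unit circle. A logarithmic gap remains in that case. We have not determined the rates for $n=0$, or for multi-input systems without an input penalty when $d\le2$ or $\operatorname{rank}B=1$. Unknown dynamics are another direction for future work.

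## Appendix

Throughout, $\widehat X_t=(\widehat\Sigma_t)_{xx}$, and we omit the index $j$ from states, inputs and second moments.

***Proof of Lemma 1:*** Let $\widetilde\Sigma_t=\Sigma_t+\bar K_0Z_t\bar K_0^\top\succeq0$. Its state block is $X_t+Z_t\succ0$, and $K_t=(\widetilde\Sigma_t)_{ux}(\widetilde\Sigma_t)_{xx}^{-1}$. As in [1], the Schur complement gives $\bar K_t(X_t+Z_t)\bar K_t^\top\preceq\widetilde\Sigma_t$.

We have $\widehat X_1=W\preceq X_1$. If $\widehat X_t\preceq X_t+Z_t$, then $\widehat\Sigma_t=\bar K_t\widehat X_t\bar K_t^\top\preceq\widetilde\Sigma_t$, and
$$\widehat X_{t+1}\preceq(A\;B)\widetilde\Sigma_t(A\;B)^\top+W=X_t+A_0Z_tA_0^\top\preceq X_{t+1}+Z_{t+1}.$$
The first claim follows by induction. The second follows by unrolling (4), since $A_0^d=0$. ∎

### A. Auxiliary Lemmas

Assume $n\ge1$ and let $\alpha=1-\frac1{2n}$. In Case 1 of Definition 1, let $\mathcal D$ be the set of all weights. In Case 2, let $\mathcal D$ consist of the weights with $R\succeq\frac{\mu}{2C}\|S\|I$. Both sets are convex cones containing $I$.

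For $S\in\mathcal D$, write $K=K(S)$ and $D=K-K_0$. For $|z|=1$, define
$$\Omega=(zI-A_0)^{-1},\qquad M=\bar K_0\Omega B+\binom0I,\qquad V=I-D\Omega B.$$
The functions $\Omega$ and $M$ are fixed polynomials in $1/z$. Here $M$ is the transfer function from $v=u-K_0x$ to $(x,u)$. Since $\det V=z^{-d}\det(zI-A_K)$, the matrix $V$ is invertible. Closing the loop $v=Dx$ gives
$$\Phi:=\bar K(zI-A_K)^{-1}=\bar K_0\Omega+MV^{-1}D\Omega,\qquad\Sigma(S)=\int\Phi W\Phi^*.\tag{5}$$
For $(x,u)=Mv$, we have $Ax+Bu=zx$ and $u-Kx=Vv$. Thus (3) gives the classical return difference identity
$$\Psi:=M^*SM=V^*GV.\tag{6}$$

The first lemma is a standard Hankel operator bound (cf. [16]).

**Lemma 5.** *Let $F(z)=\sum_{h\in\mathbb Z}F_hz^{-h}$ have norm at most $b$ on the unit circle. Suppose that $F_h=C_1A_1^{h-1}B_1$ for $h\ge1$, with $A_1$ of size $d\times d$. Then*
$$\sum_{h\ge1}h\|F_h\|_F^2\le db^2,\qquad\sum_{h\ge1}\|F_h\|\le2db.$$

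*Proof.* The block matrix $(F_{p+q-1})_{p,q\ge1}$ is a corner of the operator of multiplication by $F$. It therefore has norm at most $b$, and its rank is at most $d$. The first sum is its squared Frobenius norm. Its block diagonal lists the odd $F_h$, and its first block superdiagonal lists the even ones. Along either, the sum of the norms is at most the nuclear norm, which is at most $db$. ∎

**Lemma 6.** *Let $S\in\mathcal D$ and $\nu(S)=\int\|V^{-1}\|^2$.*

*(a) We have $\|P\|,\|G\|\le c\|S\|$, $\;G\succeq c^{-1}\|S\|I$, $\;\|K\|\le c$, and $\|S^{1/2}\Phi(z)\|^2\le c\|S\|$. These bounds hold uniformly for the systems $(\rho A,\rho B)$ with $\rho\in[\frac12,1]$.*

*(b) If $S\succeq sI$ with $s>0$, then $\mathrm{Tr}\,\Sigma(S)\le c\,\nu(S)$ and $\nu(S)\le c(\|S\|/s)^\alpha$.*

*Proof.* (a) Comparing with the cost of $K_0$ bounds $P$, and hence $G$. In Case 2, the lower bound follows from $G\succeq R$. In Case 1, $V$ is scalar, and $|V|\le2^d$ because $A_K$ is stable. The coefficients of $M$ span $\mathbb R^{d+1}$ by controllability, so (6) gives $4^dG\ge\int\Psi\ge c^{-1}\|S\|$.

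The formula for $K$ now gives $\|K\|\le c$. By (6), $\|S^{1/2}MV^{-1}\|^2=\|G\|$, so (5) bounds $S^{1/2}\Phi$. The scaled systems are controllable and admit the same $K_0$. All constants above can be chosen continuously in $\rho$, which gives uniformity.

(b) Since $\|V\|\le c$, (5) gives $\|\Phi\|\le c\|V^{-1}\|$, which proves the first inequality. For the second, we claim that there is a set $\mathcal Z\subset\mathbb C$ of at most $d$ points such that
$$\Psi(z)\succeq c^{-1}\big(s+\|S\|\delta(z)^{2n}\big)I,\qquad\delta(z)=\min\{1,\mathrm{dist}(z,\mathcal Z)\},\tag{7}$$
where $\delta=1$ if $\mathcal Z$ is empty. It suffices to prove the bound for each term separately. The term $s$ follows from $(-K_0\;\;I)M=I$.

Suppose that we are in Case 2, or in Case 1 with $R=\|S\|$. Let $\mathcal Z$ be the set of eigenvalues of $A$ on the unit circle. Off $\mathcal Z$, the input block $I+K_0\Omega B$ of $M$ has inverse $I-K_0(zI-A)^{-1}B$. This inverse has norm at most $c\,\delta^{-n_A}$. Since $n_A\le n$, (7) follows.

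Otherwise, we are in Case 1 with $\|Q\|=\|S\|$. Let $q$ be a top unit eigenvector of $Q$, and put $p(z)=z^dq^\top\Omega B$. Then $\Psi\ge\|S\|\,|p|^2$. The polynomial $p$ has degree at most $d-1\le n$, and controllability gives $\max_{|z|=1}|p|\ge c^{-1}$. Let $\mathcal Z$ be its set of roots. For each root $\zeta$,
$$\frac{|z-\zeta|}{1+|\zeta|}\ge\frac{|z-\zeta|}{2+|z-\zeta|}\ge\frac{\delta(z)}3.$$
Factoring $p$ yields $|p(z)|\ge c^{-1}\delta(z)^n$, which proves (7).

Put $\epsilon=s/\|S\|\le1$. By (6) and (7),
$$\|V^{-1}\|^2\le\|G\|\,\|\Psi^{-1}\|\le\frac c{\epsilon+\delta^{2n}}.$$
If $\zeta'$ is a point of the circle nearest to $\zeta$, then $|z-\zeta|\ge|z-\zeta'|/2$. Summing over $\zeta\in\mathcal Z$, we obtain
$$\nu(S)\le c+c\int_{\mathbb R}\frac{d\omega}{\epsilon+\omega^{2n}}\le c\,\epsilon^{-\alpha}.\qquad∎$$

**Lemma 7.** *Let $\lambda I=S_1\preceq S_2\preceq\cdots$ belong to $\mathcal D$, with $\|S_t\|\le\xi\lambda$. Then $\sum_t\|\Sigma(S_{t+1})-\Sigma(S_t)\|$ is at most $c\,\xi^\alpha$ if $k=1$, and at most $c\,\xi^\alpha\log\xi$ for any $k$.*

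*Proof.* Join the weights by line segments, and use a dot for derivatives along this path. Then $\dot S,\dot P,\dot G,\dot\Psi\succeq0$, and
$$\dot K=-G^{-1}(\dot GK+B^\top\dot PA).\tag{8}$$

*One input.* The quantity $g=\mathrm{Tr}\,P+R$ is nondecreasing and satisfies $\|S\|\le g\le c\|S\|$. By Lemma 6(a) and (8), both $\dot G/G$ and $\|\dot K\|$ are at most $c\,\dot g/g$. Let $F=MD\Omega$ and $\psi=|V|^{-2}=G/\Psi$, so that $\nu=\int\psi$. Since $V$ is scalar, (5) gives
$$\Sigma(S)=\Xi(K)+\int\psi\,FWF^*,$$
where $\Xi(K)$ collects the terms involving $\bar K_0\Omega$. By Parseval's identity, these terms depend only on $\Phi_h^K$ for $h<d$. Thus $\Xi$ is a fixed polynomial in $K$. As $K$ is bounded,
$$\|\dot\Sigma\|\le c\,\nu\|\dot K\|+c\int|\dot\psi|.$$
Now $\dot\psi=\psi\dot G/G-\psi\dot\Psi/\Psi$ is a difference of nonnegative terms, so $|\dot\psi|\le2\psi\dot G/G-\dot\psi$. Therefore, for positive constants $c_1,c_2$,
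$$\|\dot\Sigma\|\le c_1\nu\,\dot g/g-c_2\dot\nu.$$
Lemma 6(b) gives $\nu\le c(g/\lambda)^\alpha$, so the first term integrates to at most $c\,\xi^\alpha$. The second integrates to at most $c_2\nu(\lambda I)\le c$.

*Any number of inputs.* Let $\chi=\mathrm{Tr}(S^{-1}\dot S)$, the derivative of $\log\det S$. Then $\dot S\preceq\chi S$, and monotonicity and homogeneity give $\dot P\preceq\chi P$. Hence $\|\dot K\|\le c\chi$ by (8). Put
$$U=\dot VV^{-1}=-\dot K(zI-A_K)^{-1}B.$$
Differentiating (6) yields
$$0\preceq\dot G+GU+U^*G=V^{-*}\dot\Psi V^{-1}\preceq\chi G.$$
The part of this function with negative powers of $z$ is $GU$. Lemma 5 gives $\|GU\|\le2d\chi\|G\|$, so $\|U\|\le c\chi$. By (5), $\dot\Phi=MV^{-1}(\dot K-UD)\Omega$. It follows that $\|\dot\Sigma\|\le c\chi\nu\le c\chi\xi^\alpha$. The integral of $\chi$ along the path is at most $(d+k)\log\xi$. ∎

The last lemma bounds the advantage that a benchmark controller can gain from its transient.

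**Lemma 8.** *Let $S\in\mathcal D$, let $H$ be a positive multiple of $2d$, and let $K$ be any gain for which $A_K$ has spectral radius at most one. With $y_h=\|S^{1/2}\Phi_h^KW^{1/2}\|_F$,*
$$\sum_{h<H}y_h^2\ge J^\star(S)-c\|S\|/H.$$

*Proof.* Write $H=2ds$ and $N=A_K^s$. On the closed unit disk, the divided differences of $z^l$ of order $r$ are bounded by $\binom lr$. Newton interpolation at the eigenvalues of $N$ therefore gives, for $l\ge d$,
$$N^l=\sum_{r<d}a_{l,r}N^r,\qquad|a_{l,r}|\le c\,l^d.$$
Consequently, $y_{h+ls}^2\le c\,l^{2d}\sum_{r<d}y_{h+rs}^2$. Let $Y=\sum_{H/2\le h<H}y_h^2$. Summing over $ds\le h<(d+1)s$ gives
$$\sum_{(d+l)s\le h<(d+l+1)s}y_h^2\le c_1l^{2d}\,Y\qquad(l\ge d),$$
where $c_1$ depends only on $d$. Choose a constant $\theta\in(0,\frac12]$ with $c_1\sum_{l\ge d}l^{2d}\theta^{d+l}\le\frac12$, and set $\rho=\theta^{1/(2s)}$. Then
$$\sum_{h\ge H}\rho^{2h}y_h^2\le\frac Y2\le\sum_{h<H}(1-\rho^{2h})y_h^2.$$
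Let $J_\rho^\star$ be the optimal steady-state cost for $(\rho A,\rho B)$. Since $K$ stabilizes that system,
$$\sum_{h<H}y_h^2\ge\sum_{h\ge0}\rho^{2h}y_h^2\ge J_\rho^\star(S).$$

If $\rho<\frac12$, then $H\le c$, and the lemma follows from $J^\star(S)\le c\|S\|$. Otherwise, let $K^{(r)}$ be the optimal gain for $(rA,rB)$, where $r\in[\rho,1]$. It is a stationary point of the cost and depends smoothly on $r$, so
$$\frac{d}{dr}J_r^\star(S)=\frac2r\sum_hh\,r^{2h}\big\|S^{1/2}\Phi_h^{K^{(r)}}W^{1/2}\big\|_F^2\le c\|S\|.$$
The inequality follows from Lemmas 5 and 6(a), applied to $S^{1/2}\Phi W^{1/2}$ for the scaled system. Integrating and using $1-\rho\le c/H$ completes the proof. ∎

### B. Proofs of the Theorems

***Proof of Theorem 2:*** Let $\Gamma=m(\ell\tau_j)^{1-\alpha}T^\alpha$, and note that $\Gamma\ge m\sqrt T$. If $H>T$, the agent always uses $K(I)$ and pays at most $cmH\le c\Gamma$. We may therefore assume $H\le T$.

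Put $\Lambda=\sum_{t=H}^TL_t\in\mathcal D$. Extend $S_t$ beyond $T$ by setting later costs to zero, so that eventually $S_t=\Lambda+\lambda I$.

We first check that $S_t\in\mathcal D$ in Case 2. Let $N$ be the number of rounds in $[H,\min\{t,T\}]$. At most $m\tau_j$ local costs from these rounds are missing from $S_t$, and their sum is at most $\lambda I/2$. Thus the input block of $S_t$ is at least $(\lambda/2+\mu mN)I$, while $\|S_t\|\le\lambda+CmN$, as required.

Since $\ell\tau_j\le T$, we have $\|S_t\|\le3CmT$. Lemma 7 with $\xi=3T/(2\ell\tau_j)$ gives
$$\mathcal V:=\sum_{t\ge1}\|\Sigma_{t+1}-\Sigma_t\|\le\frac{c\,\Gamma}{m\tau_j}.\tag{9}$$
For a stabilizing $K$, we split the excess cost into
$$\sum_{t\le T}L_t\bullet(\widehat\Sigma_t-\Sigma_t)+\Big[\sum_{t\le T}L_t\bullet\Sigma_t-J^\star(\Lambda)\Big]+\big[J^\star(\Lambda)-J_T(K)\big].$$

**(I) The tracking term.** Since $\mathrm{Tr}\,L_t\le2Cm$, Lemma 1 bounds the first term by $cm\mathcal V\le c\Gamma$.

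**(II) The learning term.** For $t<H$ we have $\Sigma_t=\Sigma(I)$, so these rounds contribute at most $cmH\le c\Gamma$. For $H\le s\le T$,
$$L_{i,s}\bullet\Sigma_s\le L_{i,s}\bullet\Sigma_{s+\tau_{ij}}+2C\sum_{t=s}^{s+\tau_{ij}-1}\|\Sigma_{t+1}-\Sigma_t\|.$$
When we sum over $i$ and $s$, each increment appears at most $m\tau_j$ times. By (9), the increments contribute at most $c\Gamma$. The remaining terms are bounded by the be-the-leader argument [17]:
$$\sum_{t\ge2}(S_t-S_{t-1})\bullet\Sigma_t\le\sum_{t\ge2}\big(J^\star(S_t)-J^\star(S_{t-1})\big)\le J^\star(\Lambda+\lambda I).$$
Finally, Lemma 6(b) gives
$$J^\star(\Lambda+\lambda I)-J^\star(\Lambda)=\int_0^\lambda\mathrm{Tr}\,\Sigma(\Lambda+sI)\,ds\le c(mT)^\alpha\lambda^{1-\alpha}\le c\Gamma.$$

**(III) The benchmark term.** In (1), keep only the terms with $t\ge H$ and $h<H$. Lemma 8 gives $J_T(K)\ge J^\star(\Lambda)-cmT/H\ge J^\star(\Lambda)-c\Gamma$.

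None of the constants depends on $K$, so adding the three bounds proves the theorem. ∎

***Proof of Theorem 3:*** We construct a cost under which low regret forces a large state. We then penalize that state through costs that have not yet reached agent $j$.

**(I) A base cost.** We find $L^0=\mathrm{diag}(Q^0,R^0)\succeq0$, a gain $K_*$, and matrices $P_*$ and $G_*\succ0$ such that
$$\|(x,u)\|_{L^0}^2=\|x\|_{P_*}^2-\|Ax+Bu\|_{P_*}^2+\|u-K_*x\|_{G_*}^2,\qquad Q^0\preceq P_*\preceq cQ^0.\tag{10}$$
In addition, $A_*=A+BK_*$ will have spectral radius one, and its largest Jordan block on the unit circle will have size $n$. Let $q>0$ be a small constant.

Suppose first that $n=n_A$. In Case 1, fix any $\mu\in(0,C)$. Let $\Pi$ be a real matrix of full row rank whose kernel is the spectral subspace of $A$ for the unit circle. Then $\Pi A=A'\Pi$ for some $A'$, and $(A',\Pi B)$ is controllable. Let $P',K',G_*$ be the Riccati quantities of this pair for the weight $\mathrm{diag}(qI,\mu I)$. Set
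$$Q^0=q\Pi^\top\Pi,\qquad R^0=\mu I,\qquad P_*=\Pi^\top P'\Pi,\qquad K_*=K'\Pi.$$
If the kernel is all of $\mathbb R^d$, take $Q^0=P_*=0$, $K_*=0$ and $G_*=\mu I$. Equation (10) follows from (3). The matrix $A_*$ agrees with $A$ on $\ker\Pi$ and is stable on the quotient, as required.

Otherwise, $k=1$ and $n=d-1$. By controllability, the entries of $\mathrm{adj}(zI-A)B$ form a basis of the polynomials of degree less than $d$. Choose $f$ with $f^\top\mathrm{adj}(zI-A)B=(z-1)^{d-1}$, so that $f^\top B=1$. Then (10) holds with
$$Q^0=P_*=qff^\top,\qquad R^0=0,\qquad K_*=-f^\top A,\qquad G_*=q.$$
The matrix determinant lemma gives $\det(zI-A_*)=z(z-1)^{d-1}$. Since $(A_*,B)$ is controllable with one input, the eigenvalue $1$ has a single Jordan block.

In both constructions, choose $q$ and a constant $\eta\in(0,\frac12]$ so that $L^0+2\eta I$ satisfies the trace bounds.

**(II) Costs of the benchmark and of the agent.** Let $b=P_*\bullet W$. Telescoping (10) shows that $\sum_{h<H}L^0\bullet\Phi_h^{K_*}W\Phi_h^{K_*\top}\le b$. Also, $\|A_*^h\|\le c(1+h)^{n-1}$. For $0<\epsilon\le2\eta$, Lemma 8 with $H=2d\lceil\epsilon^{-1/(2n)}\rceil$ therefore gives
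$$J^\star(L^0+\epsilon I)\le b+c\,\epsilon H^{2n-1}+c/H\le b+c\,\epsilon^{1/(2n)}.\tag{11}$$
By (1), the benchmark cost is always at most $J^\star(\sum_tL_t)$.

Now consider any algorithm. We may assume that its second moments are finite, since positive definite costs otherwise give infinite regret. Put
$$v_t=u_t-K_*x_t,\qquad e_t=\min\{1,\mathbb E\|v_t\|_{G_*}^2\},\qquad\mathcal E=\sum_{t\le T}e_t.$$
Taking expectations in (10) gives
$$L^0\bullet\widehat\Sigma_t\ge b+P_*\bullet(\widehat X_t-\widehat X_{t+1})+e_t.$$
Let $t_1\le T$ be the last round with $Q^0\bullet\widehat X_{t_1}\le b+1$. It exists because $\widehat X_1=W$, and (10) gives $P_*\bullet\widehat X_{t_1}\le c$. Sum the last display over $t<t_1$. Every round $t>t_1$ costs more than $b+1\ge b+e_t$, so
$$\sum_{t\le T}L^0\bullet\widehat\Sigma_t\ge Tb+\mathcal E-c.\tag{12}$$

**(III) Small corrections force a large state.** For $t>h$,
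$$x_t=A_*^hx_{t-h}+\sum_{r<h}A_*^rw_{t-1-r}+\sum_{r<h}A_*^rBv_{t-1-r}.$$
The Jordan structure gives $c^{-1}h^{2n-1}\le\sum_{r<h}\|A_*^r\|^2\le c\,h^{2n-1}$. The noise sum is centered and independent of $x_{t-h}$. Hence the first two terms together have mean square at least $c^{-1}h^{2n-1}$. By Cauchy–Schwarz, the third has mean square at most $c\,h^{2n-1}\sum_{r=t-h}^{t-1}\mathbb E\|v_r\|_{G_*}^2$. By the triangle inequality in $L^2$, there are constants $\epsilon_0\in(0,1)$ and $c_0>0$ such that
$$t>h\ \text{ and }\sum_{r=t-h}^{t-1}e_r\le\epsilon_0\quad\Longrightarrow\quad\mathbb E\|x_t\|^2\ge c_0h^{2n-1}.\tag{13}$$
Call a round *good* if it satisfies the hypothesis of (13).

**(IV) The instances.** Let
$$\Delta=\tau_j^{1-\alpha}T^\alpha\ge\sqrt T,\qquad h=\big\lceil a(T/\tau_j)^{1/(2n)}\big\rceil,$$
where the constant $a\ge1$ is chosen below. For $T\ge T_0$, we have $h\le T/8$.

In instance $0$, all local costs equal $L^0+\eta T^{-2n}I$. By (11) and (12), the regret is at least $m(\mathcal E-c)$. If $\mathcal E>\epsilon_0T/(8h)$, this is at least $c^{-1}m\Delta$ for $T\ge T_0$, and we are done. Otherwise, at most $h+h\mathcal E/\epsilon_0\le T/4$ rounds of instance $0$ fail to be good.

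For each integer $s\in(T/2,T]$, form instance $s$ by adding $\eta I$ to $L_{i,t}$ whenever $s-\tau_{ij}<t\le s$. This changes exactly $m\tau_j$ matrices. None of the changes can affect agent $j$ before round $s+1$, so its states up to round $s$ have the same law as in instance $0$.

For each $i$ and $0\le r<\tau_{ij}$, round $s-r$ is good for at least half of the choices of $s$. Thus, for some $s$, at least half of the changed matrices fall in good rounds. By (12) and (13), the cost of the agent in that instance is at least
$$m(Tb-c)+\tfrac12\eta c_0\,m\tau_jh^{2n-1}\ge m(Tb-c)+\tfrac12\eta c_0\,a^{2n-1}m\Delta.$$
The costs sum to $mT(L^0+\epsilon I)$ with $\epsilon\le2\eta\tau_j/T$. By (11), the benchmark pays at most $mTb+cm\Delta$, where $c$ does not depend on $a$. Taking $a$ large, and then $T_0$ large, proves the theorem. ∎

***Proof of Theorem 4:*** The idea is that an arbitrarily small change in the cost can let a high-gain controller save a constant amount in every round.

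**(I) A density claim.** *If $(A,B')$ is controllable and $\operatorname{rank}B'\ge2$, then for a dense set of $f\in\mathbb R^d$, some $K'$ makes $A+B'K'$ stable and satisfies $f^\top(A+B'K')=0$.*

Take $f$ with $f^\top B'\ne0$. Choose $K_1$ so that $A_1=A+B'K_1$ satisfies $f^\top A_1=0$, and let the columns of $N$ span $\ker(f^\top B')$. If $(A_1,B'N)$ is stabilizable, the required gain exists.

If not, the Hautus test gives $|\zeta|\ge1$ and a complex vector $l\ne0$ such that $l^\top A_1=\zeta l^\top$ and $l^\top B'$ is a multiple of $f^\top B'$. The multiple is nonzero by controllability, so we normalize it to one. Then $p=(l-f)/\zeta$ satisfies
$$B'^\top p=0,\qquad f=(A^\top-\zeta I)p.$$
Thus $f$ lies in the image of a polynomial map of $1+d-\operatorname{rank}B'\le d-1$ complex variables. The $d$ coordinates of this map are algebraically dependent, so a nonzero polynomial vanishes on its image. The real zeros of that polynomial are nowhere dense, which proves the claim.

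**(II) Choice of a direction.** We find $f_0\in\mathbb R^d$ and $0\le r<r_0:=f_0^\top AWA^\top f_0$ with the following property. Arbitrarily close to $f_0$ there are vectors $f$ for which some stabilizing $K$ satisfies
$$f^\top A_K=0,\qquad f_0^\top B\,\Sigma_{uu}^KB^\top f_0\le r.\tag{14}$$

- If $\operatorname{rank}B<d$, take $f_0\ne0$ with $f_0^\top B=0$. Controllability gives $r_0>0$. Part (I) with $B'=B$ gives (14) with $r=0$.
- If $\operatorname{rank}B=d$ and $A$ is not a multiple of $I$, take a nonzero $f_0$ that is not an eigenvector of $A^\top$. Then $r_0>0$. Restrict the inputs to $\ker(f_0^\top B)$. The resulting input matrix $B'$ has range $f_0^\perp$, of dimension $d-1\ge2$, and $(A,B')$ is controllable by the Hautus test. Part (I) again gives $r=0$.
- If $A=aI$ with $a\ne0$, then $\operatorname{rank}B=d$. Take any $f_0\ne0$. For $f$ not parallel to $f_0$, choose $p$ with $f_0^\top p=1$ and $f^\top p=0$. Choose $K$ with $A_K=\theta pf_0^\top$, where $|\theta|<1$. Then (14) holds with $r=\frac{(a-\theta)^2}{1-\theta^2}f_0^\top Wf_0$. This is less than $r_0$ for a small fixed $\theta$ with the sign of $a$.

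**(III) The instances.** Fix $q>0$ with $qr_0/(1+q)>r$, and define
$$L^f=\eta\,\mathrm{diag}\big(qff^\top,\;B^\top f_0f_0^\top B\big).$$
Here $\eta>0$ is a constant such that $L^f+2\eta I$ satisfies the trace bounds whenever $\|f-f_0\|\le1$. For any algorithm, minimizing over the scalar $f_0^\top Bu_t$ and using $\widehat X_t\succeq W$ gives
$$\eta\,\mathbb E\big[(f_0^\top Bu_t)^2+q(f_0^\top x_{t+1})^2\big]\ge b_0:=\eta\Big(qf_0^\top Wf_0+\frac{q\,r_0}{1+q}\Big).$$
Consequently,
$$\sum_{t\le T}L^{f_0}\bullet\widehat\Sigma_t\ge(T-1)b_0.\tag{15}$$

In contrast, (14) gives $L^f\bullet\Sigma^K\le\eta(qf^\top Wf+r)$. Let $g=\frac\eta2\big(\frac{qr_0}{1+q}-r\big)>0$. We can choose $f$ and $K$, and then $\epsilon\in(0,\eta]$, so that $\|f-f_0\|\le1$ and
$$\|L^f-L^{f_0}\|\le T^{-2},\qquad(L^f+\epsilon I)\bullet\Sigma^K\le b_0-g.$$

In instance $0$, every local cost equals $L^f+\epsilon I$. Instance $s\in\{1,\dots,T\}$ adds $\eta I$ to all costs of round $s$. Since the agent acts before these costs are revealed, $\widehat\Sigma_s$ is the same in instances $0$ and $s$. In instance $s$, the agent pays at least $\eta m\,\mathrm{Tr}\,\widehat\Sigma_s$, while $K_0$ pays at most $cmT$.

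Hence either some instance $s$ has regret at least $mT$, or $\mathrm{Tr}\,\widehat\Sigma_s\le cT$ for all $s$ in instance $0$. In the second case, (15) shows that the agent pays at least $m((T-1)b_0-c)$ in instance $0$. The gain $K$ pays at most $mT(b_0-g)$. The regret is then at least $m(gT-c)$, which proves the theorem. ∎
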